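# Fairness-aware Positive and Unlabeled Learning under Arbitrary Labeling Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers for diagnosis and risk assessment are often trained on registries that record some positive cases and leave everyone else unlabeled. Guarantees for fair Positive and Unlabeled Learning (PUL) restrict which positives get labeled, although unequal access to a label is itself a main source of unfairness. In this paper, every positive individual may have their own unknown probability of being labeled, depending arbitrarily on features, group and unobserved variables. We assume instead that each individual's records arrive at a constant rate. We propose a framework named FairREC, which uses either the date of the first record or the number of records. It converges to the optimal classifier under Equalized Odds or Equal Opportunity with respect to the true labels, with no class prior, propensity model or verified label.

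We also determine the minimax rates up to logarithmic factors, and FairREC attains them adaptively. Suppose all labeling probabilities are at least $1-e^{-a}$. Then unfairness and excess risk $\varepsilon$ take $\exp\{(\frac14+o(1))\log^2(1/\varepsilon)/a\}$ examples when complete histories are stored. With first dates only, this number is raised to the power $\pi$. With binary labels only, no number suffices. For first dates we find the exact exponent for every length of follow-up: the fully supervised exponent is reached precisely when $a\ge(0.2077\ldots)\log n$.

## 1 Introduction

Learned classifiers influence who receives treatment and who is released from custody, so their errors should not fall mainly on one social group. Equalized Odds and Equal Opportunity [16] express this requirement, and both can be enforced when true labels are available [1, 9, 29].

In many applications, however, only some positives are known. A patient without a diagnosis may be ill, and a defendant without a new record may be recorded next year. Wu and He [30] began the study of fairness for such data. They proposed the post-processing method FairPUL and asked for *consistency*: unfairness should vanish, and risk should approach that of the optimal fair classifier. Their analysis assumes that labeled examples are Selected Completely At Random (SCAR) from the positives. It also assumes a consistent estimator of the true regression function.

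SCAR gives a patient who rarely sees a doctor the same chance of diagnosis as one who is examined every month. It therefore excludes the bias of most concern. Simply dropping it does not work, because a binary label cannot distinguish a healthy population from an under-diagnosed one.

Registries usually store more than a binary label, since their entries have dates and may repeat. We show that this information can replace assumptions on who gets labeled, and we determine how much it is worth. Our contributions are as follows:

- We construct explicit corrected labels, which depend only on an individual's records and are nearly unbiased for the true label at every sufficiently large labeling rate.
- We propose the model-agnostic framework FairREC. It is consistent under arbitrary individual-level labeling bias and needs no estimate of, or lower bound on, the label frequency.
- We prove lower bounds for all learners that match our upper bounds up to logarithmic factors. They give the exact constants in the exponents and a sharp threshold for the length of follow-up.

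Section 2 reviews related work and Section 3 defines the problem. Section 4 presents the framework and its guarantees, Section 5 compares the resulting rates, and Section 6 concludes. Complete proofs are in the appendices.

## 2 Related Work

### 2.1 Positive and Unlabeled Learning

Most PUL methods assume SCAR [2, 11]. Under the weaker Selected At Random assumption, the labeling propensity may depend on the features. It must then be known or restricted, for example to a subset of the attributes [3, 10].

Label dates are used in cure models, whose relation to PUL is discussed in [28], and in learning from delayed feedback. The latter assumes a parametric delay model [8] or a window after which all labels are correct [32]. For insufficient follow-up, [12] extrapolates with extreme value theory.

Our tools come from extrapolation problems. It is classical that exponential and Poisson mixtures are identifiable and that repeat counts carry information on unseen individuals [15, 18]. Uniform inference is impossible if the rates can approach zero [21]. Two quantitative results are closest to ours. Wu and Yang [31] found the rate of support size estimation, which in our notation is $\exp\{-\Theta(\sqrt{a\log n})\}$, up to a constant factor in the exponent. Brown and Grabovsky [7] found the exponent $\frac2\pi\arcsin(1/t)$ for extrapolating a completely monotone function from $[0,1]$ to $t$. The same function appears in our lower bound. The threshold in Section 5 also depends on the unequal sampling noise along the window, which their deterministic problem does not have. The duality between linear estimators and two-point bounds [23] guided our constructions.

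### 2.2 Fairness in Classification

With true labels, consistent [9] and finite-sample [17, 19, 29] fair learners are known. With corrupted labels, recovery is known when the noise is constant within each group and class [4, 27]. When selection is unrestricted, existing work gives sensitivity bounds [13] or partial identification [20]. To our knowledge, no earlier fair learner is consistent when labeling probabilities vary arbitrarily between individuals, and no minimax rate was known for this problem.

We borrow the use of unbiased surrogate labels from [22], the two-stage design from [29], and the selection rule from [14].

## 3 Problem Definition

An individual has features $X\in\mathbb R^D$, a sensitive attribute $S\in\{0,1\}$ and an unobserved label $Y\in\{0,1\}$. We assume $p_0:=\min_{y,s}\mathbb P(Y=y,S=s)>0$.

A classifier $g(x,s)\in[0,1]$ gives the probability of predicting 1. Its risk and rates are
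$$\mathcal R(g)=\mathbb E[Y(1-g)+(1-Y)g],$$
$$\mathrm{TPR}^{(s)}=\mathbb E[g\mid Y=1,S=s],\qquad \mathrm{FPR}^{(s)}=\mathbb E[g\mid Y=0,S=s].$$

**Definition 1 (Unfairness).** For Equalized Odds (EO) and Equal Opportunity (EOP), let
$$\Delta_{EO}=\tfrac12\big(|\mathrm{TPR}^{(1)}-\mathrm{TPR}^{(0)}|+|\mathrm{FPR}^{(1)}-\mathrm{FPR}^{(0)}|\big),\qquad \Delta_{EOP}=|\mathrm{TPR}^{(1)}-\mathrm{TPR}^{(0)}|.$$

All results hold for either choice of $\Delta$. The optimal fair risk is $\mathcal R^*=\inf\{\mathcal R(g):\Delta(g)=0\}$.

A *base class* $\mathcal H$ is a pointwise measurable class of functions $\mathbb R^D\to\{0,1\}$ that contains both constants and has VC dimension at most $d$, where $d\ge2$. Let $\mathcal G(\mathcal H)$ consist of the classifiers for which each $g(\cdot,s)$ lies in the convex hull of $\mathcal H$. Let $\mathcal R^*_{\mathcal H}$ be the optimal fair risk within $\mathcal G(\mathcal H)$.

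Post-processing a score $f$ corresponds to the class of level sets $\{x:f(x,s)>u\}$. These form two chains, which give at most six patterns on three points, so $d=2$.

Throughout, $C$ denotes positive universal constants, and $m_0,j_0$ are sufficiently large universal constants.

## 4 The Proposed FairREC Framework

### 4.1 Labeling Mechanism in PUL

**Assumption 1 (Individual recording rates).** Each individual has a latent rate $\Lambda\in[0,\infty)$, and $Y=\mathbb 1\{\Lambda>0\}$. Given $(X,S,\Lambda)$, records arrive as a Poisson process of rate $\Lambda$. The joint law of $(X,S,\Lambda)$ is arbitrary.

We scale the observation window to $[0,1]$. Let $T$ be the time of the first record, $N$ the number of records in the window, and $L=\mathbb 1\{T\le1\}$. Along with $(X,S)$, the learner sees one of the following:

- **Flag:** only $L$, as in standard PUL.
- **Date:** $L$, and also $T$ when $L=1$.
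- **History:** all record times in the window. Given $N$ these are uniform, so $N$ is sufficient.

A positive individual is labeled with probability $1-e^{-\Lambda}$. SCAR holds if $\Lambda$ is the same for all positives. Any propensity $e(x,s)\in(0,1)$ arises from $\Lambda=-Y\log(1-e(X,S))$, and $\Lambda$ may depend on unobserved variables as well. In the date model we use only $\mathbb P(T>t\mid X,S,\Lambda)=e^{-\Lambda t}$, so behavior after the first record is unrestricted.

For minimax statements, let $\mathcal P_a$ be the set of distributions with $\Lambda\in\{0\}\cup[a,\infty)$ and $p_0\ge1/5$. In $\mathcal P_a$, every positive is labeled with probability at least $1-e^{-a}$. Doubling the follow-up time doubles $a$.

### 4.2 Optimal Label Correction in PUL

For an effective sample size $m$, put
$$A=\frac{\log m}{\pi},\qquad \Phi(\theta)=A\theta+\frac a2\cot\frac\theta2,\qquad \Phi^*=\min_{0<\theta\le\pi/2}\Phi(\theta).$$
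The rate $r(m,a)$ in the two informative models is
$$
\begin{aligned}
\text{date:}\quad &r(m,a)=\max\{m^{-1/2},\,e^{-\Phi^*}\}, & a_{\max}&=A,\\
\text{history:}\quad &r(m,a)=\exp\big\{-2\sqrt{\min(a,a_{\max})\log m}\big\}, & a_{\max}&=(\log m)^{1/3}.
\end{aligned}\tag{1}
$$
For $a\le a_{\max}$ we now define a real-valued corrected label $W=W_{m,a}$.

In the date model, let $\sigma\in(0,\pi/3]$ solve $a=2A(1-\cos\sigma)$. Set
$$
\rho(\theta)=\frac{\sigma}{(\sigma+\theta)^2},\qquad K(v)=\operatorname{Re}\big[(e^{\Phi}\rho)(\tfrac\pi2+iv)\big],\qquad
W=\frac{\int_{\mathbb R}K(v)\,\mathbb 1\{T\le\operatorname{sech}v\}\,dv}{\int_{\mathbb R}K(v)\,dv}.\tag{2}
$$

In the history model, let $\Omega=2\sqrt{\log m-4a}$. Set
$$
G(\lambda)=\frac{\cos(\Omega\sqrt{\lambda-a})}{\cosh(\Omega\sqrt a)},\qquad \psi(k)=\frac{d^k}{d\lambda^k}\big[e^\lambda G(\lambda)\big]_{\lambda=0},\qquad W=1-\psi(N).\tag{3}
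$$
The entire function $G$ is van der Maas's limit of Chebyshev polynomials [25]. In both models, unlabeled examples receive $W=0$.

**Lemma 1.** *Let $m\ge m_0$ and $j_0/\log m\le a\le a_{\max}$, and write $r=r(m,a)$. Then:*

1. *$|\mathbb E[W\mid X,S,\Lambda]-Y|$ is at most $C\sqrt{\log m}\;r$ if $\Lambda\ge a$, and at most $C$ if $0<\Lambda<a$.*
2. *$|W-Y|\le C\sqrt{m\log m}\;r\,Y e^{a\min(T,1)/2}$.*

*Proof Sketch.* The bias of (2) is a ratio of contour integrals. Moving the contour to the imaginary axis bounds the numerator for all $\Lambda\ge a$ at once. Moving it through the saddle point $\sigma$ evaluates the denominator. The bias of (3) is $-G(\Lambda)$, and Cauchy's formula bounds $\psi$. See Appendix A. ∎

### 4.3 FairREC for Fairness-aware PUL

We first define a procedure $\mathrm{Fit}(\mathcal H,d,\mathcal D)$ for a sample $\mathcal D$ of size $n$. Let $m=n/d$, and let $\mathcal A$ be the set of multiples of $1/\log m$ in $[j_0/\log m,\,a_{\max}]$. For $a\in\mathcal A$, put
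$$\hat Q_a(h,s)=\frac1n\sum_i (W_{m,a})_i\,h(X_i)\mathbb 1\{S_i=s\},\qquad \tau(a)=(\log n)^3\,r(m,a).$$
Let $\|\cdot\|$ be the supremum norm over $h\in\mathcal H$ and $s\in\{0,1\}$. We select $\hat a\in\mathcal A$ to minimize
$$\mathrm{Crit}(a)=\max_{a'\in\mathcal A,\ a'\le a}\big(\|\hat Q_a-\hat Q_{a'}\|-2\tau(a')\big)_++2\tau(a).\tag{4}$$
With $W=W_{m,\hat a}$ and $g_i=g(X_i,S_i)$, the estimated rates and risk are
$$
\widehat{\mathrm{TPR}}^{(s)}=\frac{\sum_{S_i=s}W_ig_i}{\sum_{S_i=s}W_i},\qquad
\widehat{\mathrm{FPR}}^{(s)}=\frac{\sum_{S_i=s}(1-W_i)g_i}{\sum_{S_i=s}(1-W_i)},
$$
$$\hat{\mathcal R}(g)=\frac1n\sum_i\big[W_i(1-g_i)+(1-W_i)g_i\big].$$

Fit returns a minimizer of $\hat{\mathcal R}$ among the $g\in\mathcal G(\mathcal H)$ whose estimated rates satisfy the fairness constraint exactly. If a denominator is not positive, it returns $0$. The minimization is a linear program over the patterns of $\mathcal H$ on the sample, and constant classifiers are feasible. For post-processing it has $O(n)$ variables. For a general class, as in supervised learning, we make no claim of efficiency.

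> **Algorithm 1: FairREC**
>
> **Input:** Independent i.i.d. samples $\mathcal D_1,\mathcal D_2$ of size $n$; base class $\mathcal H$; VC bound $d$.
>
> 1. Compute $g_1=\mathrm{Fit}(\mathcal H,d,\mathcal D_1)$.
> 2. Let $\mathcal H'$ be the class of level sets of $g_1(\cdot,0)$ and $g_1(\cdot,1)$.
> 3. Output $\hat g=\mathrm{Fit}(\mathcal H',2,\mathcal D_2)$.

Fit needs no tolerance parameter, because nearly equal rates can be made equal at small cost. The next lemma shows this even for estimated rates that fall outside $[0,1]$. Distances are in the maximum norm.

**Lemma 2.** *Let $z_0^\circ,z_1^\circ\in[0,1]^2$ be (FPR, TPR) pairs that satisfy the fairness constraint. Let $z_s\in\mathbb R^2$ be within $\xi\in(0,\frac12]$ of $z_s^\circ$. Then there are $\alpha_s,\beta_s\ge0$ with $\alpha_s+\beta_s\le1$ such that the pairs $\alpha_sz_s+\beta_s(1,1)$ satisfy the constraint and are within $3\xi$ of $z_s^\circ$.*

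The proof is in Appendix B. If $g\in\mathcal G(\mathcal H)$ has true or estimated rates $z_s$, these pairs are the corresponding rates of $\alpha_sg+\beta_s\in\mathcal G(\mathcal H)$.

### 4.4 Consistency of FairREC

Define
$$\mathrm{err}_n(m)=\inf_{a>0}\big\{\mathbb P(0<\Lambda<a)+(\log n)^3\,r(m,a)\big\}.$$

**Theorem 1 (Finite-sample guarantee).** *Let Assumption 1 hold in the date or history model, and let $n/d\ge m_0$. With probability at least $1-2/n$,*
$$\Delta(\hat g)\le\frac C{p_0}\,\mathrm{err}_n(n),\qquad \mathcal R(\hat g)-\mathcal R^*_{\mathcal H}\le\frac C{p_0}\,\mathrm{err}_n(n/d).$$
*In particular, for every $a$, the two bounds on $\mathcal P_a$ are $C(\log n)^3r(n,a)$ and $C(\log n)^3r(n/d,a)$.*

*Proof Sketch.* Lemma 1 controls every $\hat Q_a$, and rule (4) performs as well as the best $a$ up to a constant. Lemma 2 turns each fair competitor into a feasible point of the linear program. See Appendix C. ∎

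**Corollary 1 (Asymptotic properties).** *Take nested finite partitions of $\mathbb R^D$ that generate the Borel sets, the $n$-th having between $2$ and $\sqrt n$ cells. Let $\mathcal H$ consist of the unions of cells. For every distribution satisfying Assumption 1, in the date or history model,*
$$\lim_{n\to\infty}\mathbb E[\Delta(\hat g)]=0,\qquad\lim_{n\to\infty}\mathbb E[\mathcal R(\hat g)]=\mathcal R^*.$$
*In the date model, suppose only that negatives are never recorded and that, for some unknown $k\ge1$, the law of $T^k$ given $(X,S,Y=1)$ is a mixture of exponentials. Then the same limits hold when FairREC is run on the dates $T^{k_n}$, where $k_n=\sqrt{\log\log n}$.*

The proof is in Appendix D.

**Remark.** The second part allows delays with memory. It covers all mixtures of Weibull and gamma delays with bounded shape parameters, because the density of $T^k$ is completely monotone once $k\ge1$ exceeds those parameters.

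### 4.5 Optimality of FairREC

The lower bounds rest on populations that have different prevalences and almost the same records. Write $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Lemma 3.** *Let $m\ge m_0$ and $a>0$, with $a\le(\log m)^{1/3}$ in the history model. There is $\epsilon\le1/100$ with*
$$\epsilon\ge\frac{r(m,a)}{C(\log m)^5}\ \ \text{(date, history)},\qquad \epsilon=\frac{e^{-a}}{100}\ \ \text{(flag)},$$
*such that the following holds. For each $p\in[\frac14,\frac34]$ there are laws $\mu_p^\pm$ on $\{0\}\cup[a,\infty)$ with $\mu_p^\pm(\Lambda>0)=p\pm\epsilon$, whose observed records satisfy $\mathrm{Hel}^2\le10^{-3}/m$.*

*Proof Sketch.* We perturb the law of $\Lambda$ so that the density of $T$ changes by a multiple of $e^{-at}B(t)$, where $B$ is rational and bounded on the right half-plane. For dates, $B$ is a Blaschke product whose zeros keep the change at the noise level throughout the window. See Appendix E. ∎

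**Theorem 2 (Lower bounds).** *Let $\mathcal H$ have VC dimension $d\ge2$, let $n/d\ge m_0$, and let $a>0$. In the history model, assume $a\le(\log(n/d))^{1/3}$. Consider any randomized learner $\tilde g$ that uses $2n$ examples and may know $a$ and the law of $(X,S)$. In the date and history models:*

1. *Some distribution in $\mathcal P_a$ has $\mathbb E[\mathcal R(\tilde g)]-\mathcal R^*_{\mathcal H}\ge r(n/d,a)/(C\log^5n)$.*
2. *Some distribution in $\mathcal P_a$ with $\mathcal R^*_{\mathcal H}\le0.3$ has either $\mathbb E[\mathcal R(\tilde g)]>0.4$ or $\mathbb E[\Delta(\tilde g)]\ge r(n,a)/(C\log^5n)$.*

*In the flag model, both statements hold with the lower bound $e^{-a}/C$.*

The proof is in Appendix F. The alternative in the second statement is needed because constant classifiers are always fair.

## 5 Comparison of the Rates

Theorems 1 and 2 identify $r(n,a)$ as the optimal unfairness and $r(n/d,a)$ as the optimal excess risk, up to logarithmic factors. We use them to answer three questions. All numbers below are evaluations of (1), and no experiments are reported.

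### 5.1 Value of Dates and Repeated Records (RQ1)

Fix $a$ and $d$. Since $\frac12\cot\frac\theta2=1/\theta+O(\theta)$, we have $\Phi^*=2\sqrt{a\log m/\pi}+o(1)$. Let $n(\varepsilon)$ be the least sample size at which expected unfairness and expected excess risk can both be made at most $\varepsilon$ on $\mathcal P_a$. As $\varepsilon\to0$:

| Stored | Minimax error, up to logarithmic factors | $\log n(\varepsilon)$ |
|---|---|---|
| Flag | does not tend to 0 | $\infty$ |
| Date | $\exp\{-2\sqrt{a\log n/\pi}\}$ | $(\frac\pi4+o(1))\log^2(1/\varepsilon)/a$ |
| History | $\exp\{-2\sqrt{a\log n}\}$ | $(\frac14+o(1))\log^2(1/\varepsilon)/a$ |

Fair learning under arbitrary labeling bias thus has quasi-polynomial sample complexity. Discarding all records after the first raises it to the power $\pi+o(1)$.

### 5.2 Effect of Follow-up Length (RQ2)

Let $a=\kappa\log n$. In the date model, the minimax error is $n^{-\gamma(\kappa)}$ up to logarithmic factors. The graph of $\gamma$ follows the cycloid
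$$\kappa=\frac2\pi(1-\cos\sigma),\qquad\gamma=\frac{\sigma+\sin\sigma}{\pi}$$
until it reaches the supervised exponent $1/2$, and is constant afterwards. The transition occurs at
$$\kappa^*=\frac2\pi(1-\cos\sigma^*)=0.2077\ldots,\qquad\text{where }\sigma^*+\sin\sigma^*=\frac\pi2.$$

| $\kappa$ | 0.01 | 0.05 | 0.10 | 0.15 | $\kappa^*$ | 0.5 |
|---|---|---|---|---|---|---|
| Exponent with flags (at most) | 0.010 | 0.050 | 0.100 | 0.150 | 0.208 | 0.5 |
| Exponent with dates (exact) | 0.113 | 0.251 | 0.352 | 0.428 | 0.5 | 0.5 |

To reach the supervised exponent, a study that stores only flags must run about $2.4$ times as long as one that stores dates.

### 5.3 Post-processing vs. In-/Pre-processing (RQ3)

Theorem 2 covers all learners, including those with unlimited additional draws of $(X,S)$. None improves on the worst-case unfairness of our final post-processing step by more than logarithmic factors while remaining accurate.

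For accuracy, however, it is not enough to post-process $\mathbb P(L=1\mid X,S)$. Suppose two feature values have prevalences $3/4$ and $1/4$, and labeling probabilities $1/4$ and $3/4$. That score then equals $3/16$ at both. This is why FairREC also corrects the labels in its first stage.

## 6 Conclusion

The optimal fair classifier can be learned from positive and unlabeled data even when every individual has a different, unknown chance of being labeled. One date or one count per labeled example suffices, and FairREC uses it at the minimax rate up to logarithmic factors.

The result has limits. It needs an assumption on the timing of records, and it cannot recover positives who have no chance of being recorded. The constants and logarithmic factors are not optimized and may dominate at practical sample sizes. For complete histories, the exact exponent when $a$ is proportional to $\log n$ remains open.

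## A Proof of Lemma 1

### A.1 Dates

The function $\Phi$ is convex on $(0,\pi)$, and $\Phi'(\sigma)=0$. Hence
$$\Phi^*=\Phi(\sigma)=A(\sigma+\sin\sigma).\tag{5}$$
For $\lambda\ge0$ and $0<x\le\pi/2$, define
$$I(\lambda)=\int_{\mathbb R}\exp\Big\{\Phi(\theta)-\frac\lambda{\sin\theta}\Big\}\rho(\theta)\,dv,\qquad\theta=x+iv.$$
The exponential factor is analytic and bounded on each strip $x_0\le\operatorname{Re}\theta\le\pi/2$ with $x_0>0$, and $\rho=O(v^{-2})$. By Cauchy's theorem, $I(\lambda)$ does not depend on $x$. It is real by conjugate symmetry. On each such line,
$$\int|\rho|\,dv\le\pi,\qquad\operatorname{Re}\frac1{\sin\theta}>0,\qquad\operatorname{Re}\tan\frac\theta2>0.$$

**The line $x\to0$.** Since $\cot\frac\theta2+\tan\frac\theta2=2/\sin\theta$, the exponent equals
$$A\theta-\frac a2\tan\frac\theta2-\frac{\lambda-a}{\sin\theta}.$$
For $\lambda\ge a$, its real part is at most $Ax$. Letting $x\to0$ gives
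$$|I(\lambda)|\le\pi\qquad(\lambda\ge a).\tag{6}$$

**The line $x=\sigma$.** Put $\omega=A\sin\sigma$, so that $\omega^2\ge aA/2\ge j_0/(2\pi)$. With $\Psi(y)=\Phi(\sigma+i\sigma y)-\Phi^*$,
$$I(0)=e^{\Phi^*}\int_{\mathbb R} e^{\Psi(y)}(2+iy)^{-2}\,dy.$$
The identity $\operatorname{Re}\cot\frac{\sigma+iv}2=\sin\sigma/(\cosh v-\cos\sigma)$ gives
$$\operatorname{Re}\Psi(y)=-\omega\,\frac{\cosh\sigma y-1}{\cosh\sigma y-\cos\sigma}\le-\frac{\omega y^2}{1+y^2}.\tag{7}$$
Therefore $|I(\lambda)|\le Ce^{\Phi^*}/\sqrt\omega$ for every $\lambda\ge0$.

We have $\Phi''(\sigma)=A\cot\frac\sigma2$, and $|\Phi'''(\sigma+i\sigma y)|\le Ca/\sigma^4$ for $|y|\le1$. Since $a/\sigma\le2\omega$, Taylor's theorem gives, on that range,
$$\Psi(y)=-\beta\omega y^2+O(\omega|y|^3),\qquad\beta=\frac{\sigma^2}{4\sin^2(\sigma/2)}\in[1,\pi^2/9].$$
Substitute $y=u/\sqrt\omega$. By (7), the integrand on $|y|\le1$ is dominated by $e^{-u^2/2}$, and the range $|y|>1$ contributes $O(\sqrt\omega e^{-\omega/2})$. Thus
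$$\sqrt\omega\,e^{-\Phi^*}I(0)-\tfrac14\sqrt{\pi/\beta}\to0\quad\text{as }\omega\to\infty,\text{ uniformly in }\sigma.$$
For $j_0$ large enough, $Z:=I(0)$ is therefore positive and at least $e^{\Phi^*}/(C\sqrt\omega)$. Consequently,
$$1/Z\le C\sqrt{\log m}\;r,\qquad|I(\lambda)|\le CZ\quad(\lambda\ge0).\tag{8}$$

**The line $x=\pi/2$.** Here $\sin\theta=\cosh v$ and $\operatorname{Re}\cot\frac\theta2=\operatorname{sech}v$. So
$$I(\lambda)=\int K(v)e^{-\lambda\operatorname{sech}v}\,dv,\qquad|K(v)|\le\sqrt m\,e^{(a/2)\operatorname{sech}v}\,|\rho(\tfrac\pi2+iv)|.$$
By Fubini's theorem, $\mathbb E[W\mid X,S,\Lambda]=1-I(\Lambda)/Z$. Part 1 follows from (6) and (8).

If $Y=0$, then $W=0$. If $Y=1$, then
$$|1-W|\le\frac1Z\int_{\operatorname{sech}v<T}|K(v)|\,dv\le\frac{\pi\sqrt m}{Z}\,e^{a\min(T,1)/2},$$
which gives part 2.

### A.2 Histories

By Taylor expansion, $\mathbb E[\psi(N)\mid X,S,\Lambda]=G(\Lambda)$, and $\psi(0)=G(0)=1$. We have $0\le G\le1$ on $[0,a]$ and $|G|\le1/\cosh(\Omega\sqrt a)$ on $[a,\infty)$. Since $a\le(\log m)^{1/3}$,
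$$\Omega\sqrt a\ge2\sqrt{a\log m}\,\Big(1-\frac{4a}{\log m}\Big)\ge2\sqrt{a\log m}-8.$$
So $1/\cosh(\Omega\sqrt a)\le Cr$, which proves part 1.

For $k\ge1$, let $\lambda=ke^{i\phi}$ with $|\phi|\le\pi$, and put $y=\sqrt k\,|\sin(\phi/2)|$. Then $\operatorname{Re}\lambda=k-2y^2$ and
$$(\operatorname{Im}\sqrt{\lambda-a})^2=\tfrac12\big(|\lambda-a|-\operatorname{Re}\lambda+a\big)\le y^2+a.$$
Completing the square,
$$\Omega\sqrt{y^2+a}-2y^2=\tfrac12\log m-2\big(\sqrt{y^2+a}-\Omega/4\big)^2.$$
Apply Cauchy's formula on $|\lambda|=k$, using $|\cos z|\le e^{|\operatorname{Im}z|}$, $k!\le e\sqrt k\,(k/e)^k$ and $y\ge\sqrt k|\phi|/\pi$. This gives
$$|\psi(k)|\le Cr\sqrt{mk}\int_{-\pi}^{\pi}e^{-2(\sqrt k|\phi|/\pi-\Omega/4)_+^2}\,d\phi\le Cr\sqrt m\,(1+\Omega).$$
Also $\psi(0)=1\le r\sqrt m$ for $m\ge m_0$, and $W=0$ when $Y=0$. Part 2 follows. ∎

## B Proof of Lemma 2

Write $z_s=(u_s,t_s)$.

For EO, let $z_0^\circ=z_1^\circ=(u,t)$. By symmetry between the coordinates, assume $t\ge u$. If $t-u\le2\xi$, take $\alpha_s=0$ and $\beta_s=u$. Otherwise take
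$$\alpha_s=\frac{t-u-2\xi}{t_s-u_s}\in(0,1],\qquad\beta_s=u+\xi-\alpha_su_s.$$
Both pairs become $(u+\xi,\,t-\xi)$. We have $\beta_s\ge0$ because $u_s\le u+\xi$. Similarly,
$$1-\alpha_s-\beta_s=(1-t+\xi)-\alpha_s(1-t_s)\ge0.$$

For EOP, let $t$ be the common second coordinate of $z_0^\circ$ and $z_1^\circ$. Take $\alpha_s=1-2\xi$ and $\beta_s=\xi+\alpha_s(t-t_s)\in[0,2\xi]$. Both second coordinates become $(1-2\xi)t+\xi$. The new pair differs from $z_s^\circ$ by $\alpha_s(z_s-z_s^\circ)+\beta_s(1,1)-2\xi z_s^\circ$, whose norm is at most $3\xi$. ∎

## C Proof of Theorem 1

**Step 1: properties of the rate.** For $m\ge m_0$, the following hold in both models.

- (P1) $r$ is nonincreasing in both arguments, $r(m,a)\ge m^{-1/2}$, and $r(m/2,a)\le Cr(m,a)$.
- (P2) The map $a\mapsto-\log r(m,a)$ is nonnegative, concave, at most $2\sqrt{a\log m}$, and constant for $a\ge a_{\max}$.
- (P3) $r(m,a)e^a\le1$ for $a\le a_{\max}$.

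For histories these follow directly from (1). For dates, $\Phi^*$ is a minimum of increasing linear functions of $(a,\log m)$, with slope at most $1/2$ in $\log m$, and $\Phi(\theta)\le A\theta+a/\theta$. By (5), $\Phi^*>\frac12\log m$ at $a=A$, and $\Phi^*\ge2A\sin\sigma\ge a$ for $a\le A$. These facts give (P1)–(P3).

By (P2), $-\log r$ is subadditive in $a$. So changing $a$ by at most $1/\log m$ changes $r$ by a factor of at most $e^2$.

**Step 2: a fixed grid point.** We use a standard inequality, obtained from [26, Theorems 2.6.4 and 2.14.1] and [5]. Suppose $|W|\le M$ and $\mathbb EW^2\le V^2$. Then for $x\ge1$, with probability at least $1-e^{-x}$,
$$\sup_{h,s}\big|(\mathbb E_n-\mathbb E)[Wh(X)\mathbb 1\{S=s\}]\big|\le C\Big(V\sqrt{\frac{d+x}n}+\frac{Mx}n\Big),\tag{9}$$
where $\mathbb E_n$ is the sample mean.

Fix $a\in\mathcal A$, and write $r=r(m,a)$ and $b(a)=\mathbb P(0<\Lambda<a)$. For $\lambda\ge a$,
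$$\mathbb E[e^{a\min(T,1)}\mid\Lambda=\lambda]=1+\int_0^1ae^{(a-\lambda)t}\,dt\le1+a.$$
By Lemma 1 and (P1), we may therefore take
$$V^2=Cm(\log m)\,r^2\big(1+a+b(a)e^a\big),\qquad M=Cm\sqrt{\log m}\;r.$$
With $x=2\log n$, (P3) shows that the right side of (9) is at most
$$C(\log n)^{3/2}r+C(\log n)\sqrt{b(a)r}\le Cb(a)+C(\log n)^2r.$$
The bias is at most $Cb(a)+C\sqrt{\log m}\,r$, again by Lemma 1.

Let $Q(h,s)=\mathbb E[Yh(X)\mathbb 1\{S=s\}]$. The grid has at most $\log^2n$ points, and $n\ge m_0$ is large. Hence, with probability at least $1-1/n$,
$$\|\hat Q_a-Q\|\le C_0b(a)+\tau(a)\quad\text{for all }a\in\mathcal A,\tag{10}$$
for a universal $C_0$, and (9) also holds for $W\equiv1$. We work on this event.

**Step 3: selection.** Since $b$ is nondecreasing and $\tau$ is nonincreasing, (10) gives $\mathrm{Crit}(a)\le2C_0b(a)+2\tau(a)$. By (4), any two grid points satisfy $\|\hat Q_a-\hat Q_{a'}\|\le\mathrm{Crit}(a)+\mathrm{Crit}(a')$. So for every $a\in\mathcal A$,
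$$\|\hat Q_{\hat a}-Q\|\le2\,\mathrm{Crit}(a)+\|\hat Q_a-Q\|\le5\big(C_0b(a)+\tau(a)\big).$$

We may assume that $\mathrm{err}_n(m)/p_0$ is below a small universal constant, since (11) below is otherwise trivial. By (P2), values $a<j_0/\log m$ then play no role in the infimum defining $\mathrm{err}_n(m)$. Any larger $a$ can be rounded down to the grid by Step 1. Thus $\|\hat Q_{\hat a}-Q\|\le C\,\mathrm{err}_n(m)$.

**Step 4: one call to Fit.** By convexity, the bounds extend from $\mathcal H$ to $\mathcal G(\mathcal H)$. The true denominators of the rates are at least $p_0$. So the estimated risk and all estimated rates are within $\xi=C\,\mathrm{err}_n(m)/p_0\le\frac12$ of their true values, uniformly on $\mathcal G(\mathcal H)$.

Let $g^\circ\in\mathcal G(\mathcal H)$ be fair. Apply Lemma 2 with its true rates as $z_s^\circ$ and its estimated rates as $z_s$. This gives a feasible classifier whose true rates are within $4\xi$ of those of $g^\circ$, and whose risk is therefore at most $\mathcal R(g^\circ)+4\xi$. The output $g$ of Fit thus satisfies
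$$\Delta(g)\le2\xi,\qquad\mathcal R(g)\le\mathcal R^*_{\mathcal H}+6\xi.\tag{11}$$

**Step 5: both calls.** The classifier $g_1$ is a finite mixture of its level sets, so $g_1\in\mathcal G(\mathcal H')$. Its true rates are within $2\Delta(g_1)$ of a fair pair. Lemma 2 gives
$$\mathcal R^*_{\mathcal H'}\le\mathcal R(g_1)+C\Delta(g_1).$$
Apply (11) to the first call with $m=n/d$. Conditionally on $\mathcal D_1$, apply it to the second call with $m=n/2$. By (P1), $\mathrm{err}_n(n/2)$ is at most both $C\,\mathrm{err}_n(n)$ and $\mathrm{err}_n(n/d)$. The theorem follows. ∎

## D Proof of Corollary 1

For fixed $a>0$, we have $(\log n)^3r(\sqrt n,a)\to0$. Also $b(a)\to0$ as $a\to0$. Hence $\mathrm{err}_n(\sqrt n)\to0$.

Let $g^\circ$ be any fair classifier. Its conditional expectation given $S$ and the cell of $X$ belongs to $\mathcal G(\mathcal H)$, and converges to $g^\circ$ in $L^1$ by martingale convergence. Lemma 2 then gives $\mathcal R^*_{\mathcal H}\to\mathcal R^*$.

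Theorem 1 now yields $\mathbb E\Delta(\hat g)\to0$ and $\limsup\mathbb E\mathcal R(\hat g)\le\mathcal R^*$. Conversely, Lemma 2 gives $\mathcal R^*\le\mathcal R(\hat g)+C\Delta(\hat g)$. This proves the first part.

For the second part, take $n$ with $k_n\ge k$. The function $\exp(-\lambda t^{k/k_n})$ is the Laplace transform of a positive stable law. So $T^{k_n}$ follows the date model with some latent rate $\Lambda_n$. For $a_n=(\log n)^{-1/2}$,
$$\mathbb P(0<\Lambda_n<a_n)\le e\,\mathbb P\big(a_n^{-1/k_n}<T<\infty\big)\to0.$$
Moreover, $\cot\frac\theta2\ge1/\theta$ on $(0,\pi/2]$ implies $\Phi^*\ge\sqrt{2aA}$. Thus $(\log n)^3r(\sqrt n,a_n)\to0$, and the argument above applies. ∎

## E Proof of Lemma 3

Write $\delta_x$ for the point mass at $x$.

### E.1 Flags

Let $\mu_p^+=(1-p-\epsilon)\delta_0+(p+\epsilon)\delta_a$ and $\mu_p^-=(1-p+\epsilon)\delta_0+(p-\epsilon)\delta_\lambda$, where
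$$(p-\epsilon)(1-e^{-\lambda})=(p+\epsilon)(1-e^{-a}).$$
A solution $\lambda>a$ exists because $2\epsilon<pe^{-a}$. The two laws of $L$ coincide.

### E.2 Reduction to a rational function

Let $\mu_0$ be a probability measure on $[a,\infty)$. Let $\nu$ be a signed measure on $[a,\infty)$ with total variation $\|\nu\|\le1/100$ and total mass $\epsilon>0$. Define the probability measures
$$\mu_p^\pm=(1-p\mp\epsilon)\delta_0+(p-\|\nu\|)\mu_0+|\nu|\pm\nu.$$

On the event $L=1$, let $f_0$ and $f_\nu$ be the densities of the observation induced by $\mu_0$ and $\nu$. The observation is $T\in(0,1]$ for dates and $N\ge1$ for histories. Put $\chi=\int f_\nu^2/f_0$.

Under $\mu_p^\pm$, the densities on $L=1$ are at least $f_0/5$ and differ by $2f_\nu$. The probabilities of $L=0$ are at least $1/5$ and differ by $2|\int f_\nu|\le2\sqrt\chi$. Since $(\sqrt x-\sqrt y)^2\le(x-y)^2/(4\min(x,y))$, we obtain $\mathrm{Hel}^2\le10\chi$. It suffices to find $\nu$ with $\chi\le10^{-4}/m$ and large enough $\epsilon$.

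Let $B$ be a real rational function of degree $J$ with poles in the open left half-plane. Assume $B(\infty)=1$ and $|B|\le1$ on the imaginary axis. Write $B(t)=1+\int_0^\infty e^{-tx}q(x)\,dx$. We claim
$$\|q\|_1\le2J.\tag{12}$$
Bounds of this type are known in systems theory [6], and we include the proof. The kernel $q(x+y)$ defines a symmetric operator of rank at most $J$ on $L^2(0,\infty)$. Up to reflection, it is the part of convolution with $\delta_0+q$ that maps $L^2(-\infty,0)$ to $L^2(0,\infty)$. Its norm is at most 1 by Plancherel's theorem. So $q(x+y)=\sum_{i\le J}\gamma_ie_i(x)e_i(y)$, with continuous orthonormal $e_i$ and $|\gamma_i|\le1$. Setting $y=x$ and integrating proves (12).

Let $\zeta=c_1(\log m)^{-5}$, for a small universal $c_1>0$, and define
$$\nu(d\lambda)=\zeta\,\frac a\lambda\,\big[\delta_a(d\lambda)+q(\lambda-a)\mathbb 1\{\lambda>a\}\,d\lambda\big].$$
Then
$$\|\nu\|\le\zeta(2J+1),\qquad\int\lambda e^{-\lambda t}\,d\nu=\zeta ae^{-at}B(t),\qquad\epsilon=\zeta\int_0^\infty ae^{-at}B(t)\,dt.\tag{13}$$
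Both choices of $B$ below have $J\le C\log^2m$, so $\|\nu\|\le1/100$.

### E.3 Histories

Let $\mu_0$ be the law of $a+E_1/E_2$, where $E_1,E_2$ are independent standard exponentials. A Poisson variable with mean $E_1/u$ equals $k$ with probability $u(1+u)^{-k-1}$. Hence, for $k\ge1$,
$$f_0(k)\ge e^{-a}\int_0^\infty\frac{ue^{-u}}{(1+u)^{k+1}}\,du\ge\frac{e^{-a}}{(k+2)^2}\ge\frac{e^{-a}}{9k^2}.$$

Put $\ell=\log m+a$, $J=\lceil\ell^2\rceil$ and $w=2(e^{\ell/(2J)}-1)$, so that $Jw\le\ell+1$. Take
$$B(t)=(1+w/t)^{-J}.$$
For $|z|<1$ we have $\operatorname{Re}\frac1{1-z}>\frac12$, and therefore $|B(1-z)|\le e^{-\ell/2}$. By (13),
$$\sum_{k\ge1}kf_\nu(k)z^{k-1}=\zeta ae^{-a(1-z)}B(1-z).$$
Parseval's identity gives $\sum_kk^2f_\nu(k)^2\le\zeta^2a^2e^{-\ell}$. Hence $\chi\le9\zeta^2a^2/m\le10^{-4}/m$.

On $(0,\infty)$, $B$ is positive and increasing, and $B(t)\ge e^{-(\ell+1)/t}$. Thus
$$\epsilon\ge\zeta\sup_{t>0}e^{-at}B(t)\ge\zeta e^{-2\sqrt{a(\ell+1)}}\ge\zeta e^{-2}\,r(m,a),$$
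where the last step uses $a\le(\log m)^{1/3}$.

### E.4 Dates

Let $\mu_0=\delta_a$, so that $f_0(t)=ae^{-at}$.

First, the choice $\nu=10^{-2}m^{-1/2}\delta_a$ has $\chi\le10^{-4}/m$. It proves the lemma whenever $r(m,a)\le CA^{9/2}m^{-1/2}$, and in particular when $a>A$. From now on assume $a\le A$.

**The density of zeros.** Define a kernel and a positive measure on $(0,1)$ by
$$\Gamma(t,u)=\log\Big|\frac{t+u}{t-u}\Big|,\qquad\eta(du)=\frac{A/u-au/2}{\pi\sqrt{1-u^2}}\,du.$$
For $t>1$,
$$\frac1\pi\int_0^1\frac{\Gamma(t,u)\,du}{u\sqrt{1-u^2}}=\arcsin\frac1t,\qquad\frac1\pi\int_0^1\frac{\Gamma(t,u)\,u\,du}{\sqrt{1-u^2}}=t-\sqrt{t^2-1}.$$
Indeed, all four expressions vanish at infinity, and their derivatives agree because
$$\int_0^1\frac{du}{(t^2-u^2)\sqrt{1-u^2}}=\frac\pi{2t\sqrt{t^2-1}}.$$
Continue both identities analytically to $\{\operatorname{Re}t>0\}\setminus(0,1]$ and take real parts on the slit. For $0<t\le1$, the two integrals then equal $\pi/2$ and $t$. So $U(t)=\int\Gamma(t,u)\,\eta(du)$ satisfies
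$$U(t)=\tfrac12\log m-\tfrac a2t\quad(0<t\le1),\qquad at+U(t)=\Phi(\theta)\quad(t=1/\sin\theta,\ 0<\theta\le\tfrac\pi2).\tag{14}$$

**The Blaschke product.** Define $1=u_0>u_1>\cdots$ by $\eta([u_j,1])=j$. Let $J$ be the first index with $u_J\le m^{-2}$, so that $J\le C\log^2m$. Take
$$B(t)=\prod_{j=1}^J\frac{t-u_j}{t+u_j},\qquad\text{so that}\quad-\log|B(t)|=\sum_{j=1}^J\Gamma(t,u_j).$$
Each cell $[u_j,u_{j-1}]$ has $\eta$-mass 1. The function $\Gamma(t,\cdot)$ increases on $(0,t)$ and decreases on $(t,\infty)$.

**Outside the window.** For $t\ge1$, monotonicity on each cell gives $B(t)\ge e^{-U(t)}$. Also $B$ is increasing on $[1,\infty)$. By (14),
$$\int_1^\infty ae^{-at}B(t)\,dt\ge\sup_{t\ge1}e^{-at}B(t)\ge e^{-\Phi^*}.\tag{15}$$

**Inside the window.** Fix $t\in[1/m,1]$, and set aside one cell containing $t$. On each other cell, $\Gamma(t,\cdot)$ is at most its value at the endpoint nearer to $t$. These endpoints are distinct zeros of $B$. So these cells contribute at most $-\log|B(t)|$ to $U(t)$.

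On $(0,u_J)$ we have $\Gamma(t,u)\le4u/t$, so this interval contributes at most $4A/m\le C$.

By Jensen's inequality, the cell set aside contributes at most
$$4\log\Big(1+\int_0^1\big(e^{\Gamma(t,u)/4}-1\big)\,\eta(du)\Big)\le4\log(1+CA).$$
To see the last bound, split the integral at $u=1/2$. The lower part is at most
$$A\int_0^\infty\Big(\Big|\frac{1+x}{1-x}\Big|^{1/4}-1\Big)\frac{dx}x\le CA.$$
The upper part is at most $CA\int_{1/2}^1|t-u|^{-1/4}(1-u)^{-1/2}\,du\le CA$, by Hölder's inequality.

Adding the three contributions and using (14),
$$|B(t)|\le CA^4m^{-1/2}e^{at/2}\qquad(1/m\le t\le1).$$
Since $|B|\le1$ on $(0,1/m)$, there is a universal $C_1\ge1$ with
$$\int_0^1ae^{-at}B(t)^2\,dt\le C_1^2A^9/m.\tag{16}$$

**Conclusion.** By (13) and (16), $\chi\le\zeta^2C_1^2A^9/m\le10^{-4}/m$. By (15), (16) and the Cauchy–Schwarz inequality,
$$\epsilon\ge\zeta\big(e^{-\Phi^*}-C_1A^{9/2}m^{-1/2}\big).$$
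If $e^{-\Phi^*}\ge2C_1A^{9/2}m^{-1/2}$, then $\epsilon\ge\zeta\,r(m,a)/2$. Otherwise the point-mass choice at the start of this subsection applies. ∎

## F Proof of Theorem 2

We use that total variation is at most $\mathrm{Hel}$ and that $\mathrm{Hel}^2$ is subadditive over products [24]. In both constructions, $S$ is uniform and independent of $X$, the law of $(X,S)$ is fixed, and $p_0\ge1/5$.

**Excess risk.** We use Assouad's method. Apply Lemma 3 with $m=n/d$. Let $X$ be uniform on shattered points $x_1,\dots,x_d$. For $v\in\{+,-\}^d$, let $\Lambda$ have law $\mu_{1/2}^{v_j}$ given $X=x_j$, in both groups.

The Bayes classifier belongs to $\mathcal G(\mathcal H)$, and it is fair because $S$ is independent of $(X,Y)$. Therefore
$$\mathcal R(g)-\mathcal R^*_{\mathcal H}=\frac{2\epsilon}d\sum_{j=1}^d\Big|\frac{g(x_j,0)+g(x_j,1)}2-\mathbb 1\{v_j=+\}\Big|.$$
Changing one $v_j$ changes the law of one example by $\mathrm{Hel}^2\le10^{-3}/(md)=10^{-3}/n$. The laws of the two samples are thus within $1/10$ in total variation. Averaged over $v$, each summand has expectation at least $0.45$. Hence some $v$ has expected excess risk at least $0.9\epsilon$.

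**Unfairness.** Apply Lemma 3 with $m=n$. Let $X$ be uniform on two shattered points $x_0,x_1$. Using the laws $\mu_{3/4}^\pm$ and $\mu_{1/4}^\pm$, define distributions $P_\pm$ with
$$\mathbb P(Y=1\mid x_1,s)=q_s,\qquad\mathbb P(Y=1\mid x_0,s)=1-q_s,\qquad(q_0,q_1)=(\tfrac34\mp\epsilon,\ \tfrac34\pm\epsilon).$$
The laws of the two samples are again within $1/10$ in total variation. The rates of $\mathbb 1\{x=x_1\}$ are within $\epsilon$ of $(\frac14,\frac34)$. By Lemma 2, $\mathcal R^*_{\mathcal H}\le\frac14+3\epsilon\le0.3$ under both distributions.

For any $g$, put $D_s=g(x_1,s)-g(x_0,s)$ and $\bar g_s=\frac12(g(x_1,s)+g(x_0,s))$. Then
$$\mathrm{TPR}^{(s)}=\bar g_s+(q_s-\tfrac12)D_s,\qquad\mathrm{FPR}^{(s)}=\bar g_s-(q_s-\tfrac12)D_s.$$
Each signed gap between the groups changes by $2\epsilon|D_0+D_1|$ in absolute value when $P_+$ is replaced by $P_-$. For either fairness metric, it follows that
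$$\Delta_{P_+}(g)+\Delta_{P_-}(g)\ge2\epsilon|D_0+D_1|.$$
The same formulas give
$$\mathcal R_{P_+}(g)\ge\tfrac12-\tfrac18(D_0+D_1)-\epsilon.$$

If the learner's expected risk under $P_+$ exceeds $0.4$, we are done. Otherwise $\mathbb E_+|D_0+D_1|\ge0.72$. Since $|D_0+D_1|\le2$, its integral against the minimum of the two sample laws is at least $0.72-0.2>\frac12$. Hence
$$\mathbb E_+\Delta_{P_+}(\tilde g)+\mathbb E_-\Delta_{P_-}(\tilde g)\ge\epsilon,$$
and one of the two terms is at least $\epsilon/2$.

Substituting the values of $\epsilon$ from Lemma 3 proves both statements in all three models. ∎
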